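# Infinite linear programming and the undecidability of randomized online searching

Claude

*Autonomous unpublished manuscript*

## Abstract

A target is hidden at a vertex of a known, infinite, unweighted graph. The graph is eventually periodic and has $w$ vertices at every large distance from the origin, so no strategy has competitive ratio below $w$. We prove that, for a certain constant $w$, it is undecidable whether the optimal randomized ratio equals $w$. The result persists with any fixed turn cost and any fixed non-negative integer additive term. For deterministic strategies and rational costs the same question is decidable. We then turn to graphs that are revealed online, layer by layer, from a finite set of layer types with rational lengths. Here we determine which non-negative reals occur as the least additive term of randomized strategies at a rational ratio. They are exactly the limits of computable non-decreasing sequences of rationals, and so they include uncomputable numbers.

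*Keywords:* Search games, infinite linear programming, competitive analysis, undecidability.

## 1. Introduction

A searcher in an unbounded domain must guard against infinitely many hiding places at once. A strategy is called $(\alpha,B)$-*competitive* if it reaches every target at distance $h$ from the origin at expected cost at most $\alpha h+B$. The best $\alpha$ is classical for the line and, for deterministic strategies, for a star of rays. Once each change of direction carries a *turn cost*, the finer question is to find the best additive term $B$.

Demaine, Fekete and Gal [7] attacked this question with a linear program (LP) that has one constraint for each critical hiding place. They solved its finite truncations, guessed the pattern, and verified the guess by duality. Angelopoulos, Arsénio and Dürr [2] showed that the dual of the infinite LP can give false bounds, and repaired the argument by passing to the limit in the finite duals. They concluded by anticipating further applications to search games in unbounded domains and to online problems with an infinite horizon.

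Behind this method lies a natural expectation. A repetitive domain gives a repetitive LP, and such an LP should have a solution that can be described and checked. We show that for randomized searching this expectation fails, even in a known graph of bounded width that repeats along a single direction.

### 1.1. Related work

Geometric strategies are optimal for deterministic searching on the line [5] and on a star [9]. Randomized strategies for these domains are studied in [5, 11], and the book [1] surveys the area.

Koutsoupias, Papadimitriou and Yannakakis [14] introduced the model of a target hidden at a vertex of a known graph. They proved that its deterministic and randomized ratios are NP-hard to compute for finite graphs. The search game on a finite network is also NP-hard [19]. For networks that may be unbounded, Angelopoulos and Lidbetter [3] give constant-factor approximations of the randomized ratio. Orlin [17] showed that many discrete problems become PSPACE-complete, and thus stay decidable, when the instance repeats along one direction. Searching in an unknown layered graph was introduced in [18] and developed in [8]. LPs for the randomized ratio of online problems appear in [15].

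Infinite LPs with repeating constraints are also studied as *linear constraint loops*. When the starting point is free, the existence of an infinite solution is decidable over the reals [12, 21] and undecidable over the integers [13, 21]. The variables of a search LP are probabilities, so integrality is not available to us. Our main tool, Theorem 4, is a simulation over the reals from a prescribed start, and we prove it in full. Its equation (9) resembles the geometrically growing accounts of [13], whose analysis uses integrality.

We also use four classical devices: Minsky's encoding of two counters in one integer [16], Balas's formulation of disjunctions [4], the exclusive-or gadget of Garey, Johnson and Tarjan [10], and Yao's principle [20].

### 1.2. Contribution of this paper

Our main result (Theorem 8) concerns *periodic corridors*. These are known, unweighted, eventually periodic graphs with $w$ vertices at each large distance, and the target lies at a vertex. For a fixed $w$, it is undecidable whether a randomized $(w,B)$-competitive strategy exists. This holds for each integer $B\ge0$ and each turn cost. The case $B=0$ concerns the ordinary competitive ratio.

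The proof shows that every eventually repeating staircase LP over the unit cube, with a $0/1$ start, is realized exactly by a search problem (Theorem 5). Randomization is essential, since the deterministic question is decidable (Proposition 3).

The lower-bound method of [2] is not what fails: finite duals always give the correct value in the limit (Proposition 1). Our second result (Theorem 9) is a converse to this fact for layered graphs revealed online. Every non-negative limit of a computable non-decreasing rational sequence is the least additive term of a single finitely described search problem, at its optimal ratio $5/4$.

Section 2 gives the definitions and the LP formulations. Section 3 treats known corridors and Section 4 treats unknown ones. Section 5 proves the technical theorem on which both depend.

## 2. LP formulations and what they can certify

### 2.1. Preliminaries and definitions

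Let $G$ be an infinite, connected, locally finite, simple undirected graph with unit edge lengths and origin $O$. Write $h(v)$ for the distance from $O$ to $v$, and call $V_t=\{v:h(v)=t\}$ the $t$-th *level*.

We say that $G$ is a *periodic corridor of width $w$* if there are integers $t_0,P\ge1$ and a numbering of each level with the following property. For every $t\ge t_0$ we have $|V_t|=w$, and $V_t\cup V_{t+1}$ induces the same numbered graph as $V_{t+P}\cup V_{t+P+1}$. Such a graph has a finite description.

A *deterministic strategy* is an infinite walk from $O$, and a *randomized strategy* is a Borel probability measure on such walks. A walk *turns* when it leaves a vertex along the edge by which it arrived. Each step costs $1$ and each turn costs $d\ge0$. Let $S(v)$ be the number of steps, and $T(v)\ge S(v)$ the cost, up to the first visit to $v$.

A strategy is $(\alpha,B)$-competitive if $\mathbb E\,T(v)\le\alpha h(v)+B$ for all $v$. The *least additive term* $B(\alpha)$ is the infimum of such $B$ over randomized strategies. The *randomized competitive ratio* is $\inf\{\alpha:B(\alpha)\le0\}$, and the *asymptotic ratio* is $\inf\{\alpha:B(\alpha)<\infty\}$.

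### 2.2. LP formulations of searching in a corridor

Fix $k$, and restrict the target to $F_k=V_0\cup\dots\cup V_k$. For each ordering of $F_k\setminus\{O\}$ and each choice of an arrival edge at every target, concatenate cheapest connections and then extend the walk arbitrarily. This gives a finite set $\mathcal W_k$ of walks. Every walk that visits $F_k$ is matched or improved at all targets by one of them. The $k$-th LP and its dual are

$$
\min_{\pi}\ \max_{v\in F_k}\ \sum_{W\in\mathcal W_k}\pi_W\bigl(T_W(v)-\alpha h(v)\bigr)
\;=\;
\max_{y}\ \min_{W\in\mathcal W_k}\ \sum_{v\in F_k}y_v\bigl(T_W(v)-\alpha h(v)\bigr),
$$

where $\pi$ and $y$ are probability vectors. Their value $B_k(\alpha)$ is non-decreasing in $k$ and continuous in $\alpha$. For rational $\alpha$ and $d$ it is a computable rational.

**Proposition 1.** *We have $B(\alpha)=\sup_k B_k(\alpha)$. If this value is finite, some strategy attains it.*

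*Proof.* Clearly $B(\alpha)\ge B:=\sup_kB_k(\alpha)$. Suppose that $B$ is finite. The walks form a compact metrizable space, so the randomized strategies form a weakly compact set. Each $T(v)$ is the increasing limit of the continuous functions $\min(T(v),j)$, so the condition $\mathbb E\,T(v)\le\alpha h(v)+B$ is closed. Any finitely many of these conditions can be met together. By compactness, all of them can. □

In particular, the randomized competitive ratio is at most $\alpha$ exactly when an $(\alpha,0)$-competitive strategy exists.

Call a step a *repeat* if it arrives at a vertex visited earlier. Let $R$ be the total number of repeats of a walk.

**Lemma 2.** *If a strategy is $(\alpha,B)$-competitive in a periodic corridor of width $w$, then $\alpha\ge w$. If $\alpha=w$, then $\mathbb E R<\infty$.*

*Proof.* Almost surely every vertex is visited. The $j$-th new vertex after $O$ is reached at step $j+\rho_j$, where $\rho_j$ increases to $R$. The set $V_1\cup\dots\cup V_t$ has $N=wt+O(1)$ vertices, whose distances sum to $N^2/(2w)+O(N)$. Adding their constraints gives

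$$\frac{N(N+1)}2+\sum_{j\le N}\mathbb E\rho_j\le\frac{\alpha N^2}{2w}+O(N).$$

Hence $\alpha\ge w$. If $\alpha=w$, the non-decreasing sequence $\mathbb E\rho_j$ has bounded averages, and monotone convergence gives $\mathbb ER<\infty$. □

**Proposition 3.** *Given a periodic corridor of width $w$ and rationals $B,d\ge0$, it is decidable whether a deterministic $(w,B)$-competitive strategy exists.*

*Proof.* Call $wh(v)+B$ the deadline of $v$. A walk of $j$ steps is *admissible* if it meets the deadline of every vertex it visits, and it visits every vertex whose deadline is at most $j$. An infinite walk is competitive exactly when all its prefixes are admissible. The implied constants below are computable.

An admissible walk contains all levels up to $t=\lfloor(j-B)/w\rfloor$, which have $j-O(1)$ vertices. So it has $O(1)$ repeats and $O(1)$ turns, and it visits $O(1)$ vertices beyond level $t$, all within $O(1)$ levels of $t$. One of its last $O(1)$ steps is a first visit that meets its deadline. Hence the walk also ends within $O(1)$ levels of $t$.

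Record $j\bmod wP$, the number of turns, the last directed edge, and the visited vertices beyond level $t$, counting levels relative to $t$. There are finitely many such records. Beyond a computable value of $j$, the record determines the admissible next steps and the resulting records. It remains to look for a reachable cycle in a finite directed graph. □

## 3. Searching in a known corridor

A *row* is an affine form $\ell(x,x')$ with rational coefficients, where $x,x'\in\mathbb R^n$. A *staircase system* consists of a start $e\in\{0,1\}^n$ and finite lists of rows $L_0,L_1,\dots$ that are eventually constant. A *solution* is a sequence $x_0=e,x_1,x_2,\dots$ in $[0,1]^n$ such that

$$\ell(x_i,x_{i+1})\le0\qquad\text{for all }i\ge0\text{ and }\ell\in L_i .$$

A *two-counter machine* is a finite deterministic program with three kinds of instruction. An instruction increments a counter, or tests a counter for zero and decrements it if it is positive, or does nothing. Each outcome names the next instruction. Halting is represented by an idle instruction that jumps to itself.

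The following technical theorem says that real linear inequalities can force an exact computation. Its proof is given in Section 5.

**Theorem 4.** *From a two-counter machine one can compute a start $e$, two lists of rows $L'$ and $L$, and a coordinate $\chi(\iota)$ for each instruction $\iota$, such that the following holds for every integer $\nu\ge0$.*

*The system with $L_i=L'$ for $i<2^\nu$ and $L_i=L$ for $i\ge2^\nu$ has exactly one solution. In it, each $\chi_i(\iota)$ is $0$ or $1$, and for each $i$ at most one of them is $1$. The instructions so marked, in order of increasing $i$, are those that the machine executes from the counter values $(\nu,0)$.*

We now show that staircase systems are search problems.

**Theorem 5.** *For every finite set of rows there is an integer $w$ with the following property. Given an integer $B\ge0$ and a staircase system that uses only these rows, one can compute a periodic corridor of width $w$ such that, for every turn cost $d\ge0$,*

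$$B\le B(w)<\infty,$$

*and $B(w)=B$ if and only if the system has a solution.*

We first describe the construction, and then prove the theorem by means of two lemmas.

**Tests.** Scale the rows to have integer coefficients. The *variables* are the coordinates of $x_1,x_2,\dots$, and $x_0$ is replaced by the constant $e$. List the rows of step $0$, then the zero row, then the rows of step $1$, then the zero row, and so on. Call these affine forms the *tests* $\ell_3,\ell_4,\dots$, and put $\ell_1=\ell_2=0$.

For a test from step $i$, including its zero row, let $\Lambda_t$ be the set of variables in $x_i$ and $x_{i+1}$. Put $\Lambda_0=\Lambda_1=\Lambda_2=\emptyset$. Each variable belongs to $\Lambda_t$ for an interval of values of $t$.

For $\xi\in\Lambda_t$, choose integers $m_t(\xi,0)$ and $m_t(\xi,1)$, the smaller of which is $12$, such that $m_t(\xi,1)-m_t(\xi,0)$ is the coefficient of $\xi$ in $\ell_t$. For a large integer $C$, depending only on the set of rows, there are bounded integers $k_t\ge1$ such that

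$$k_t+\sum_{\xi\in\Lambda_t}m_t(\xi,X_\xi)=C+\ell_t(X)\tag{1}$$

for every $0/1$ assignment $X$.

**Ladders.** For each $\xi\in\Lambda_t$ and $\varepsilon\in\{0,1\}$ there is a *ladder* $K_t(\xi,\varepsilon)$. It has a *front rail*, which is a path $a_1a_2a_3a_4$, and a *back rail*, which is a path $b_1b_2b_3b_4$. For each $j$, a *rung* joins $a_j$ to $b_j$. Each rung is a path with at least one interior vertex, and the ladder has $m_t(\xi,\varepsilon)$ vertices in total.

**Segments.** There are *gates* $g_0=O,g_1,g_2,\dots$. Segment $t$ joins $g_{t-1}$ to $g_t$ through the following parts, connected in series by edges:

1. a non-empty path, called the *head*;
2. for each $\xi\in\Lambda_{t-1}\cup\Lambda_t$, a *fork* followed by one *spacer* vertex;
3. a path with $k_t$ vertices, called the *tail*.

The fork of $\xi$ consists of an entry junction and an exit junction, joined by two internally disjoint paths called *branches* $0$ and $1$. The interior of branch $\varepsilon$ consists of the back rail of $K_{t-1}(\xi,1-\varepsilon)$, if $\xi\in\Lambda_{t-1}$, followed by the front rail of $K_t(\xi,\varepsilon)$, if $\xi\in\Lambda_t$. Let $H$ be the graph built so far.

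**Levels.** Put $V_0=\{O\}$. For $t\ge1$, let $V_t$ consist of

- the gate $g_t$, and the head, junctions and spacers of segment $t$;
- if $t\ge2$, the tail of segment $t-1$ and all ladders $K_{t-1}(\cdot,\cdot)$.

Apart from the heads, these sets have size bounded in terms of the set of rows. We take $w$ large enough and choose the lengths of the heads so that

$$|V_1|=w-C+B,\qquad |V_t|=w\quad(t\ge2).\tag{2}$$

Finally, we obtain $G$ from $H$ by joining each vertex of $V_t$ to $g_{t-1}$, unless the two are already adjacent. The new edges are called *shortcuts*.

Every edge of $G$ joins equal or consecutive sets $V_t$. Together with the shortcuts, this shows that $V_t$ is exactly the set of vertices at distance $t$. The tests are eventually periodic, so $G$ is a periodic corridor of width $w$.

For $t\ge1$, both neighbours of $g_t$ in $H$ lie in $V_{t+1}$. They receive no shortcut, and therefore *they have degree two in $G$*.

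**Canonical walks.** An assignment $X$ of $0$ or $1$ to all variables defines a walk $W_X$. It crosses the segments in order and takes branch $X_\xi$ in every fork of $\xi$. On meeting a front rail, it covers the whole ladder in the order $a_1b_1b_2a_2a_3b_3b_4a_4$, passing along the rungs. It treats a back rail symmetrically.

The ladder $K_t(\xi,\varepsilon)$ is covered in segment $t$ if $X_\xi=\varepsilon$, and in segment $t+1$ otherwise. Thus $W_X$ visits every vertex exactly once and never turns. By (1) and (2), for every $v\in V_t$ with $t\ge1$,

$$T(v)\le T(g_t)=wt+B+\ell_t(X).\tag{3}$$

The next lemma shows that a walk with few repeats is canonical almost everywhere. Call $t\ge3$ *good* for a walk if every vertex of $V_{t-2}\cup\dots\cup V_{t+2}$ is visited exactly once.

**Lemma 6.** *Consider a walk that visits every vertex of $G$. For each good $t$ there is a $0/1$ assignment $X^t$ on $\Lambda_{t-1}\cup\Lambda_t$ such that*

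$$S(g_t)=wt+B+\ell_t(X^t)+R_t,\tag{4}$$

*where $R_t$ is the number of repeats at vertices of $V_0\cup\dots\cup V_t$. No gate of larger index is visited before $g_t$. If $t+1$ is also good, then $X^t$ and $X^{t+1}$ agree on $\Lambda_t$.*

*Proof.* Call an edge *used* if the walk traverses it. Each vertex of $V_{t-1}\cup V_t\cup V_{t+1}$ is entered once and left once. The two edges are distinct, because no neighbour is visited twice. So each such vertex has exactly two used edges, and the used edges among these vertices contain no cycle.

Each of $g_{t-1}$ and $g_t$ has two neighbours of degree two, so no shortcut at these gates is used. Hence every vertex of $V_t\cup V_{t+1}$ other than a gate has its two used edges in $H$. In particular, all rung edges in these levels are used.

Each rail vertex in these levels now has exactly one used edge along its branch. This leaves two possibilities for a rail:

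- It is *open*: its middle edge and the two branch edges at its ends are used.
- It is *closed*: its two other internal edges are used, and the branch edges at its ends are not.

If both rails of a ladder were open, rungs 2 and 3 would lie on a cycle of used edges. If both were closed, rungs 1 and 2 would. So each of these ladders has exactly one open rail.

Two rails on the same branch share an end edge, so they are open or closed together. The entry junction of a fork in segment $t$ uses the edge to the preceding head or spacer vertex, which has degree two in $H$. It therefore uses exactly one branch edge, and exactly one branch is open. Let $X^t_\xi$ be the index of that branch.

Let $A$ consist of $V_0\cup\dots\cup V_t$, the tail of segment $t$, and the ladders $K_t(\xi,X^t_\xi)$ for $\xi\in\Lambda_t$. The edges that leave $A$ are of four kinds:

1. shortcuts at $g_t$;
2. end edges of back rails of ladders $K_t$ inside $A$;
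3. end edges of front rails of ladders $K_t$ outside $A$;
4. the edge of $H$ from $g_t$ to the head of segment $t+1$.

Only the last edge is used, and it is traversed once. The walk therefore visits all of $A$, ending at $g_t$, before it visits any other vertex, and it never returns to $A$. Thus $S(g_t)=|A|-1+R_t$, which is (4) by (1) and (2). Gates of larger index lie outside $A$.

Finally, suppose that $t+1$ is good, and let $\xi\in\Lambda_t$ and $X^t_\xi=\varepsilon$. The back rail of $K_t(\xi,\varepsilon)$ is closed, and it lies on branch $1-\varepsilon$ in segment $t+1$. Hence $X^{t+1}_\xi=\varepsilon$. □

A randomized searcher might still try to run ahead along shortcuts, and pay for each lost step by running ahead again farther out. As in [2], we must control what escapes to infinity.

**Lemma 7.** *Every $(w,B')$-competitive strategy in $G$ satisfies $\mathbb ER\le B'-B$.*

*Proof.* By Lemma 2, $\mathbb ER<\infty$. So almost surely the walk visits every vertex and has finitely many repeats. For such a walk, at most $5R+2$ indices $t\ge1$ are not good.

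Given $t$, let $t'\le t$ be the largest good index. Lemma 6 and (1) give $S(g_t)\ge S(g_{t'})\ge wt'+B-C$. If there is no such index, then $t\le5R+2$. In both cases,

$$S(g_t)-wt-B\ \ge\ -B-C-w(5R+2).$$

The right-hand side is integrable and does not depend on $t$.

Now let $t\to\infty$ through the indices with $\ell_t=0$. By (4), the left-hand side is eventually equal to $R$. Fatou's lemma gives

$$\mathbb ER\le\liminf_t\ \mathbb E\bigl[S(g_t)-wt-B\bigr]\le B'-B.\qquad\square$$

*Proof of Theorem 5.* The values $\ell_t(X)$ are bounded, so (3) gives $B(w)<\infty$. Lemma 7 gives $B(w)\ge B$.

Suppose that $x$ is a solution. Draw independent bits $X_\xi$ whose means are the coordinates of $x$, and follow $W_X$. The tests are affine, so $\mathbb E\,\ell_t(X)=\ell_t(x)\le0$. By (3), this strategy is $(w,B)$-competitive.

Conversely, suppose that $B(w)=B$. By Proposition 1 there is a $(w,B)$-competitive strategy, and by Lemma 7 it has $R=0$ almost surely. Then every $t\ge3$ is good, and the assignments $X^t$ combine into one random assignment $X$. By (4),

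$$\ell_t(\mathbb EX)=\mathbb E\,S(g_t)-wt-B\le0\qquad(t\ge3).$$

So $\mathbb EX$ is a solution. □

The main result follows.

**Theorem 8.** *There is an integer $w$ such that, for every integer $B\ge0$ and every turn cost $d\ge0$, no algorithm decides whether a given periodic corridor of width $w$ has a randomized $(w,B)$-competitive strategy. This holds even for corridors whose asymptotic ratio is $w$ and which satisfy $B\le B(w)<\infty$.*

*In particular, it is undecidable whether the randomized competitive ratio of a periodic corridor of width $w$ equals $w$.*

*Proof.* There is a fixed two-counter machine for which the set of $\nu$ such that it halts from $(\nu,0)$ is undecidable [16]. Apply Theorem 4 to this machine, and add the constraint $\chi(\mathrm{halt})\le0$ to $L$. The resulting system has a solution exactly when the machine does not halt.

The set of rows does not depend on $\nu$, so Theorem 5 yields corridors of one fixed width $w$. By Proposition 1, such a corridor has a $(w,B)$-competitive strategy exactly when the machine does not halt. Its asymptotic ratio is $w$ by Lemma 2. The last assertion is the case $B=0$. □

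The reduction is from non-halting, so the corridors with a $(w,B)$-competitive strategy cannot even be enumerated by an algorithm. Consequently, no sound system of finite, algorithmically checkable certificates can establish all true upper bounds. For rational $d$, by contrast, every false upper bound is refuted by one finite dual solution.

## 4. Searching in an unknown corridor

We next consider layered graph traversal [18, 8] with finitely many layer types and no turn cost. A *tile set* consists of a finite set $U$, positive rational lengths for the edges from $O$ to $U$, and finitely many *tiles*. A tile is a matrix of positive rational lengths indexed by $U\times U$.

A word of $k-1$ tiles, with $k\ge1$, defines a graph. It consists of $O$ and $k$ copies of $U$, with consecutive copies joined according to the tiles. The word is fixed in advance and hidden. On first reaching a layer, the searcher either learns the next tile or learns that this layer is the last, which ends the search. The distance from $O$ to the last layer is $h$.

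As usual, we identify a deterministic strategy with its choice of a vertex in each newly revealed layer. It pays the distance to that vertex in the graph revealed so far. We define $B(\alpha)$ and the asymptotic ratio as before, for randomized strategies.

A real is *left-computable* if it is the limit of a computable non-decreasing sequence of rationals. Some such reals are uncomputable, for example Chaitin's $\Omega$ (see [6]).

**Theorem 9.** *For a real $\beta\ge0$, the following are equivalent.*

1. *$\beta$ is left-computable.*
2. *$\beta=B(\alpha)$ for some tile set and some rational $\alpha$.*
3. *$\beta=B(5/4)$ for some tile set whose asymptotic ratio is $5/4$.*

*Proof.* Clearly (3) implies (2). To see that (2) implies (1), bound the length of the word. This gives a finite matrix game with a computable rational value, which is non-decreasing in the bound. The deterministic strategies form a product of finite sets, and the cost on each word is continuous. As in Proposition 1, the values converge to $B(\alpha)$.

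It remains to derive (3) from (1). By scaling all lengths we may assume that $\beta\le1$. Put $\omega=(1+\beta)/2$.

*Step 1: a system that computes $\omega$.* Take a computable, strictly increasing sequence of dyadic rationals that starts at $0$ and tends to $\omega$. Splitting its increments into powers of two gives $\omega=\sum_j2^{-n_j}$ for a computable sequence of positive integers $n_j$.

Two-counter machines simulate Turing machines [16]. So there is one that, from counters $(0,0)$, executes idle instructions labelled *halve* $n_1$ times, then one labelled *add*, then *halve* $n_2$ times, then *add*, and so on. Other instructions may occur in between.

Apply Theorem 4 with $\nu=0$. Let $\eta$ and $\gamma$ be the sums of the coordinates $\chi$ over the *halve* and the *add* instructions, respectively. Introduce coordinates $m$ and $a$, which start at $1$ and $0$. Writing a prime for the next step, impose at every step

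$$|m'-m|\le\eta+\gamma,\qquad |m'-m/2|\le1-\eta,\qquad |m'-1|\le1-\gamma,$$
$$|a'-a|\le\gamma,\qquad |a'-a-m|\le2(1-\gamma).$$

Thus *halve* halves $m$, while *add* adds $m$ to $a$ and resets $m$ to $1$.

To use a single list of rows at all steps, introduce a coordinate $\varphi$ that starts at $1$, with the constraint $\varphi'=0$. Replace each $\ell\in L'$ by $\ell-K(1-\varphi)$ and each $\ell\in L$ by $\ell-K\varphi$, where $K$ is an integer that bounds all rows on the cube.

We now have a system with one list of rows and a start $e\in\{0,1\}^n$. It has a unique solution $x^*$, and in this solution $a^*_i$ increases to $\omega$.

Introduce one more variable $y\in[0,1]$, common to all steps, and the row $a-y$. Denote all the rows by $\ell_1,\dots,\ell_J$, as functions of $(y,x,x')$. Scale them so that $|\ell_j|\le1$ on the cube, and put $\ell_0=0$.

*Step 2: the tiles.* The set $U$ consists of two special vertices $o_+,o_-$ and the *ordinary* vertices $(y,x,x')\in\{0,1\}^{1+2n}$. The edges from $O$ to $o_\pm$ and to the vertices $(0,e,\cdot)$ have length $4$. The other edges from $O$ have length $6$ and are called *irregular*.

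A tile is specified by an index $j\in\{0,\dots,J\}$, a sign $\sigma$, and a mode, which is *advance* or *restart*. An edge leaving $v=(y,x,x')$ is *regular* if it leads to $(y,x',\cdot)$ in mode advance, or to $(y,e,\cdot)$ in mode restart. Otherwise it is *irregular*. The lengths are as follows.

| Edge | Length |
|---|---|
| leaving $o_\sigma$ | $4$ |
| leaving $o_{-\sigma}$ | $12$ |
| regular, leaving an ordinary $v$ | $5+\ell_j(v)$ |
| irregular, leaving an ordinary $v$ | $7+\ell_j(v)$ |

All lengths lie in $[4,12]$. An indirect path between vertices of consecutive layers has at least three edges, so the direct edge is always a shortest path. A path that knows the signs uses only edges of length $4$. Hence $h=4k$ in every graph with $k$ layers, and we must compare the searcher's cost with $5k$.

*Step 3: the upper bound.* Draw a bit $Y$ of mean $\omega$ and $0/1$ vectors $X_i$ of mean $x_i^*$, so that $X_0=e$. The searcher occupies $(Y,X_i,X_{i+1})$, where $i$ counts the advance tiles since the last restart or since the beginning.

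The first edge has expected length $4+2\omega$. Every later edge is regular and has expected length $5+\ell_j(\omega,x^*_i,x^*_{i+1})\le5$. The expected cost is therefore at most $5k+2\omega-1=5k+\beta$.

No smaller asymptotic ratio is possible. On tiles with $j=0$ and independent uniform signs, every edge after the first has expected length at least $5$.

*Step 4: a finite dual solution.* Fix $\omega'<\omega$, and choose $i_0$ with $a^*_{i_0}>\omega'$. There is $M>i_0$ such that every solution of the first $M$ steps has $a_{i_0}\ge\omega'$. Otherwise compactness would give an infinite solution with $a_{i_0}\le\omega'$, contradicting uniqueness.

The LP that minimizes $y$ subject to the first $M$ steps is thus feasible and has value at least $\omega'$. By duality for this finite LP, there are $\lambda_{ij}\ge0$ such that

$$y+\sum_{i<M}\sum_{j=1}^J\lambda_{ij}\,\ell_j(y,x_i,x_{i+1})\ge\omega'\tag{5}$$

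for all $y\in[0,1]$ and all $x_1,\dots,x_M\in[0,1]^n$, with $x_0=e$.

*Step 5: the lower bound.* Fix $0<\epsilon<1$. Choose $N$ so large that the numbers $\pi_{ij}=2\lambda_{ij}/N$ sum to at most $\epsilon$. We use a random word made of $N$ rounds of $M$ tiles each, so that $k=NM+1$.

Tile $i\in\{0,\dots,M-1\}$ of a round has index $j\ge1$ with probability $\pi_{ij}$, and index $0$ otherwise. Its sign is uniform, and all these choices are independent. The last tile of a round has mode restart, and the others have mode advance.

Fix a deterministic strategy. Call an edge of its path a *fault* if it is irregular or leaves a special vertex, and let $F$ be the number of faults. In round $r$, let $v_i$ be the vertex from which tile $i$ is crossed, and put

$$Z_r=\sum_{i:\ v_i\text{ ordinary}}\ \sum_{j=1}^J\pi_{ij}\,\ell_j(v_i)\ \ge\ -\epsilon .$$

The vertex $v_i$ is chosen before tile $i$ is revealed, so it is independent of that tile. In particular, leaving a special vertex costs $8\ge5+2$ in expectation. Summing over the edges gives

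$$\mathbb E[\text{cost}]-5k\ \ge\ -1+\mathbb E\Bigl[2F+\sum_rZ_r\Bigr].\tag{6}$$

Call a round *faithful* if no edge of the path incident to $v_0,\dots,v_{M-1}$ is a fault. In such a round $v_i=(y,x_i,x_{i+1})$ with a common $y$ and with $x_0=e$. So (5) gives $Z_r\ge2(\omega'-y)/N$. At most $2F$ rounds are not faithful.

If $F=0$, every round is faithful with $y=0$, and the bracket in (6) is at least $2\omega'$. If $F\ge1$, then, since $\omega'<1$, the bracket is at least

$$2F+2(\omega'-1)-2F\epsilon\ \ge\ 2\omega'-2\epsilon .$$

Averaging over any randomized strategy yields $B(5/4)\ge2\omega'-1-2\epsilon$. Letting $\epsilon\to0$ and $\omega'\to\omega$ gives $B(5/4)\ge\beta$. □

Taking $\beta=\Omega$ gives one search problem whose finite LPs converge to the least additive term, but with no computable rate of convergence.

## 5. Analysis of the staircase system

This section proves Theorem 4. The difficulty is the test for zero. A linear inequality can force a signal to occur when a counter is empty, but we must also prevent a small fraction of the signal from occurring early. We do this with a recurrence whose seed is just large enough to pay for the legitimate signals.

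We first put the machine in a form in which the time of the next signal is known in advance. A *sweeping machine* has a finite state set $Q$, a function $\mathrm{next}:Q\times\{0,1\}\to Q$, and a function $c:Q\to\{0,1,2,3\}$. A configuration is a triple $(q,r,k)$ with integers $r,k\ge0$. Its successor is

$$
\bigl(\mathrm{next}(q,0),\,r-1,\,k+c(q)\bigr)\ \text{ if } r>0,
\qquad
\bigl(\mathrm{next}(q,1),\,k,\,0\bigr)\ \text{ if } r=0 .
$$

We say that the *transition* $\theta=(q,0)$ or $\theta=(q,1)$ is taken, respectively. A transition $(q,1)$ ends a *sweep*.

**Lemma 10.** *From a two-counter machine one can compute a sweeping machine with a state $q_0$ that has the following property. Started at $(q_0,2^\nu,0)$, it makes one preliminary sweep, and then one sweep for each instruction executed from the counter values $(\nu,0)$. The state determines the instruction being simulated.*

*Proof.* The counter values $(\nu_1,\nu_2)$ are stored at the start of a sweep as $r=2^{\nu_1}3^{\nu_2}$. An instruction multiplies this number by some $\mu\in\{1,2,3,\frac12,\frac13\}$, which is determined by the instruction and by $r\bmod6$. The preliminary sweep has $\mu=1$.

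At the $j$-th decrement of $r$, the machine adds $\lfloor\mu j\rfloor-\lfloor\mu(j-1)\rfloor$ to $k$. This amount depends only on $\mu$ and $j\bmod6$. At the end of the sweep, $k$ is the required product.

The state stores the instruction, $\mu$, $j\bmod6$ and $k\bmod6$. At the end of a sweep, these data determine the next instruction and its multiplier. □

Put $\delta=1/100$. Our system has the following coordinates, all in $[0,1]$:

- $p(q)$ for each state $q$;
- five scalars $b,u,v,z,s$;
- $f(\theta),u(\theta),v(\theta),z(\theta)$ for each transition $\theta$;
- $\chi(\iota)$ for each instruction $\iota$, constrained to equal the sum of $f(q,1)$ over the states $q$ that simulate $\iota$.

The *code* of a configuration $(q,r,k)$, in which transition $\theta=(q,\varepsilon)$ is taken, is given by

$$p(q)=f(\theta)=1,\quad b=\varepsilon,\quad u=u(\theta)=2^{-r},\quad v=v(\theta)=2^{-k},\quad z=z(\theta)=\delta^k,\quad s=\delta^r .$$

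The coordinates $\chi$ are as defined above, and all other coordinates are $0$.

The list $L$ consists of the equations for $\chi$ and the following constraints. The first group concerns a single step:

$$
\begin{gathered}
\sum_qp(q)=1,\qquad f(q,0)+f(q,1)=p(q),\qquad \sum_qf(q,1)=b,\qquad b\ge2u-1,\\
y(\theta)\le f(\theta)\quad\text{and}\quad\sum_\theta y(\theta)=y\qquad\text{for each }y\in\{u,v,z\}.
\end{gathered}\tag{7}
$$

The second group updates the configuration:

$$
\begin{aligned}
p'(q)&=\sum_{\theta:\ \mathrm{next}(\theta)=q}f(\theta), &\qquad u'&=\sum_q\bigl(2u(q,0)+v(q,1)\bigr),\\
v'&=b+\sum_q2^{-c(q)}v(q,0), & z'&=b+\sum_q\delta^{c(q)}z(q,0).
\end{aligned}\tag{8}
$$

The last constraint is the recurrence

$$s-\delta s'=b-\delta\sum_qz(q,1).\tag{9}$$

**Lemma 11.** *Let $x_0$ be the code of a configuration. The codes of the successive configurations form the only infinite sequence in the unit cube that starts at $x_0$ and satisfies $L$.*

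*Proof.* The codes satisfy (7) and (8) by inspection. Equation (9) reads $\delta^r-\delta\cdot\delta^{r-1}=0$ when $r>0$, and $1-\delta^{k+1}=1-\delta^{k+1}$ when $r=0$.

Mark this solution with stars, and consider any solution with the same start. Define

$$D_i=\sum_q|p_i(q)-p^*_i(q)|+|u_i-u_i^*|+|v_i-v_i^*|+|z_i-z_i^*|,\qquad E_i=D_i+|b_i-b_i^*| .$$

Then $D_0=0$, and $E=\sum_{i\ge0}\delta^iE_i$ is finite. We prove three estimates.

*Errors grow at a bounded rate.* Let $\theta^*=(q^*,b_i^*)$ be the true transition at step $i$. Every other transition differs from it in its state or in its bit. By (7),

$$\phi:=\sum_{\theta\ne\theta^*}f_i(\theta)\le1-p_i(q^*)+|b_i-b_i^*|\le E_i .$$

The $f_i(\theta)$ sum to $1$, so $\sum_\theta|f_i(\theta)-f_i^*(\theta)|=2\phi\le2E_i$.

For $y\in\{u,v,z\}$, the terms $y_i(\theta)$ with $\theta\ne\theta^*$ sum to at most $\phi$, and all the terms together sum to $y_i$. Hence

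$$\sum_\theta|y_i(\theta)-y_i^*(\theta)|\le|y_i-y_i^*|+2\phi\le3E_i.\tag{10}$$

By (8), the errors in $p,u,v,z$ at step $i+1$ are at most $2E_i$, $9E_i$, $4E_i$ and $4E_i$, respectively. So $D_{i+1}\le19E_i$, and

$$\sum_i\delta^iD_i\le19\,\delta E.\tag{11}$$

*A signal can be weakened only by an earlier error.* If $b^*_i=0$, then $b_i-b^*_i\ge0$. If $b_i^*=1$, then $u_i^*=1$, and the constraint $b_i\ge2u_i-1$ gives $b_i-b_i^*\ge-2D_i$. In both cases $|b_i-b_i^*|\le(b_i-b_i^*)+4D_i$. Therefore

$$E_i\le(b_i-b_i^*)+5D_i.\tag{12}$$

*The seed cannot pay for additional signals.* Multiply (9) at step $i$ by $\delta^i$ and sum over $i$. Since $0\le s_i\le1$, the boundary term vanishes at infinity, and

$$s_0=\sum_i\delta^i\Bigl(b_i-\delta\sum_qz_i(q,1)\Bigr).$$

The starred solution satisfies the same identity with the same $s_0$. Subtracting and applying (10), we obtain

$$\sum_i\delta^i(b_i-b_i^*)\le3\,\delta E.\tag{13}$$

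Together, (11), (12) and (13) give $E\le3\delta E+95\delta E=0.98\,E$. Hence $E=0$. By the estimates above, all coordinates other than $s$ agree with the starred solution. Equation (9) then gives $s_i=s_i^*$ by induction. □

*Proof of Theorem 4.* Take the sweeping machine of Lemma 10 and the list $L$ above, and let $\theta_0=(q_0,0)$. Let $e$ have value $1$ in the coordinates

$$p(q_0),\ f(\theta_0),\ u,\ v,\ z,\ s,\ u(\theta_0),\ v(\theta_0),\ z(\theta_0),$$

and value $0$ elsewhere.

The list $L'$ states that $u$ and $u(\theta_0)$ are halved, that $s$ is multiplied by $\delta$, and that all other coordinates are unchanged. During the first $2^\nu$ steps, all coordinates $\chi$ are $0$. After these steps, the vector is the code of $(q_0,2^\nu,0)$.

By Lemma 11, the continuation is unique and consists of the codes of the run. In it, $\chi(\iota)$ equals $1$ when a sweep simulating $\iota$ ends, and $0$ otherwise. □

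## 6. Conclusion

For the randomized search problems studied here, passing to the limit in finite duals, as advocated in [2], always gives the least additive term. It does not give a procedure for solving the problem. In a known periodic corridor of a fixed width, one cannot decide whether the limit equals a given integer. In a corridor revealed online, the limit can be any non-negative left-computable real.

Theorem 8 concerns exact comparison, and we leave open whether $B(w)$ can be approximated effectively for all known periodic corridors. Our construction also uses a large width, makes no attempt at planarity, and confines the target to vertices. It would be interesting to locate the boundary of decidability for narrow or planar corridors, and for targets that may hide anywhere along an edge.

## References

[1] S. Alpern and S. Gal. *The Theory of Search Games and Rendezvous*. Kluwer, 2003.

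[2] S. Angelopoulos, D. Arsénio, and C. Dürr. Infinite linear programming and online searching with turn cost. *Theoretical Computer Science*, 2017. doi:10.1016/j.tcs.2017.01.013.

[3] S. Angelopoulos and T. Lidbetter. Competitive search in a network. *European Journal of Operational Research*, 2020. arXiv:1908.02132.

[4] E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.

[5] A. Beck and D.J. Newman. Yet more on the linear search problem. *Israel Journal of Mathematics*, 8:419–429, 1970.

[6] C.S. Calude, P.H. Hertling, B. Khoussainov, and Y. Wang. Recursively enumerable reals and Chaitin Ω numbers. *Theoretical Computer Science*, 255:125–149, 2001.

[7] E.D. Demaine, S.P. Fekete, and S. Gal. Online searching with turn cost. *Theoretical Computer Science*, 361:342–355, 2006.

[8] A. Fiat, D.P. Foster, H. Karloff, Y. Rabani, Y. Ravid, and S. Vishwanathan. Competitive algorithms for layered graph traversal. *SIAM Journal on Computing*, 28:447–462, 1998.

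[9] S. Gal. Minimax solutions for linear search problems. *SIAM Journal on Applied Mathematics*, 27:17–30, 1974.

[10] M.R. Garey, D.S. Johnson, and R.E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. *SIAM Journal on Computing*, 5:704–714, 1976.

[11] M.-Y. Kao, J.H. Reif, and S.R. Tate. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. *Information and Computation*, 131(1), 1996.

[12] T. Karimov, J. Ouaknine, and J. Worrell. Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770.

[13] T. Karimov, J. Ouaknine, and J. Worrell. Termination is undecidable for linear constraint loops over the integers. arXiv:2612.41275.

[14] E. Koutsoupias, C.H. Papadimitriou, and M. Yannakakis. Searching a fixed graph. In *Proc. ICALP*, pages 280–289, 1996.

[15] C. Lund and N. Reingold. Linear programs for randomized on-line algorithms. In *Proc. SODA*, pages 382–391, 1994.

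[16] M.L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] J.B. Orlin. The complexity of dynamic languages and dynamic optimization problems. In *Proc. STOC*, pages 218–227, 1981.

[18] C.H. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science*, 84:127–150, 1991.

[19] B. von Stengel and R. Werchner. Complexity of searching an immobile hider in a graph. *Discrete Applied Mathematics*, 78:235–249, 1997.

[20] A.C. Yao. Probabilistic computations: toward a unified measure of complexity. In *Proc. FOCS*, pages 222–227, 1977.

[21] Y. Zhao, T. Zhao, and T. Gan. On the termination of linear constraint loops. arXiv:2612.20477.
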